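# Short Chords and Optimal Rates at the Boundary in Emission Tomography

Claude

*Autonomous unpublished manuscript*

*Abstract.* A density, smooth up to the boundary of a known bounded convex domain in $R^d$, is to be estimated at a boundary point from $n$ emission lines. White noise approximation and renormalization predict a mean squared error $n^{-r}$, whatever the domain. We prove that the prediction is correct if and only if the boundary passes an integral test; otherwise the true rate is faster. For Hölder classes in $R^3$, the minimax rates on a ball, on the side of a cylinder and on a flat face are $(n\log n)^{-r}$, $(n\sqrt{\log n})^{-r}$ and $n^{-r}$, although the three tangent cones coincide. In the plane we find the rate at every boundary point. For $d\ge3$, Poisson data and $L_2$ Sobolev classes, we find the exact asymptotic affine minimax risk at smooth points of positive curvature.

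## 1. Introduction

Let $f$ be an unknown probability density on a known bounded convex domain $D\subset R^d$, $d\ge2$. We want its value at a boundary point, which we take as the origin. We assume that $f$ has smoothness $s$ up to the boundary; it need not vanish there. The data are those of idealized positron emission tomography (PET). A point is drawn from $f$, a direction is drawn uniformly, and only the resulting line is recorded. Let $R(n)$ be the minimax mean squared error for $f(0)$ from $n$ independent lines.

Donoho and Low (1992) gave a recipe for such problems. One replaces the sample by a white noise model, passes to a model that is homogeneous under dilations, and reads off the rate from three exponents. At a boundary point they proposed replacing $D$ by its tangent cone. They conjectured, for direct observations, that this asymptotically preserves the optimal rate and kernel. In our problem the recipe gives, for every $D$, the rate

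$$n^{-r},\qquad r=\frac{2s}{2s+d+1}.\tag{1}$$

For $d=2$ this is their rate for PET. We ask:

1. At which boundary points is (1) the optimal rate?
2. Where it is not, how much better can one do?

Section 2 shows that the recipe is sound in white noise. With sampled data, however, the count along a line has variance proportional to the length of its chord in $D$, so short chords are unusually informative. Section 3 answers the first question for all bounded convex domains. Section 4 answers the second at smooth boundary points, where the gain depends on the number of nonzero principal curvatures. Section 5 identifies the homogeneous problem that governs a positively curved point, and obtains an exact constant from it. Section 6 answers the second question for all planar domains, where the gain can be a power of $n$. The longer proofs are in Section 7.

Weighting by reciprocal chord length appears in Johnstone and Silverman (1990), who treat integrated loss on the disk. Bickel and Ritov (1995) study information bounds for linear functionals in PET. Pointwise minimax results for Radon data on the whole space are given by Cavalier (2000) and by Brenner Miguel and Steck (2023), whose planar rate is (1). For direct samples, Bertin and Klutchnikoff (2026) use anisotropic rescaling to find the slower rates at singular boundary points. Patschkowski and Rohde (2016) obtain faster rates where the sampled density is small. In the noise-free setting, Mazzeo and Monard (2021) study the X-ray normal operator weighted by reciprocal chord length, and determine boundary expansions from short chords. We know of no earlier determination of pointwise minimax rates at the boundary in PET.

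One case remains incomplete. For $d\ge3$, at a nonsmooth point that fails the integral test, we prove $R(n)=o(n^{-r})$ without identifying the rate.

## 2. The information functional

Take $D$ open, and let $D^*=\bigcup_{h>0}D/h$ be its tangent cone. Choose orthonormal coordinates $x=(x',x_d)$ so that $D\subset H=\{x_d>0\}$ and the $x_d$ axis meets $D$. This is possible because $D^*$ meets its dual cone: a vector separating the two would have nonpositive inner product with itself.

Put $b(x')=\inf\{x_d:(x',x_d)\in D\}$. This function is convex and nonnegative, and $b(0)=0$. Fix $\rho_0$ so small that $b$ is Lipschitz for $|x'|\le\rho_0$ and $D$ coincides with $\{x_d>b(x')\}$ in the ball $B_{\rho_0}$. We measure the bending of the boundary by the bounded nondecreasing function

$$\beta(\rho)=\rho^{-1}\max_{|x'|\le\rho}b(x'),\qquad0<\rho\le\rho_0 .$$

A line is a pair $(e,y)$ with $e\in S^{d-1}$ and $y\in e^\perp$. Let $d\mu=dy\,\sigma(de)$, where $\sigma$ is the uniform probability on the sphere. Define

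$$PF(e,y)=\int F(y+te)\,dt,\qquad Kf=P(f1_D),\qquad L=K1 .$$

Thus $L$ is chord length, and the observed lines $\ell_1,\dots,\ell_n$ have density $Kf$ with respect to $\mu$.

Let $J$ be one of two seminorms on $D$:

- the Hölder seminorm of order $s>0$, in which case put $k=\lceil s\rceil-1$;
- the $L_p$ norm $N_{m,p}$ of the derivatives of order $m$, with $1\le p\le\infty$ and $s=m-d/p>0$, in which case put $k=m-1$.

The risk $R(n)$ refers to the class $\mathscr F$ of densities on $D$ with $J(f)\le C$, where $C>0$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or on the bandwidth $h$.

Put $\nu=k+s$. For each $f$ and $0<h\le1$ there is a polynomial $\Pi$ of degree at most $k$ with

$$|f(x)-\Pi(x)|\lesssim J(f)\,h^s(1+|x|/h)^\nu,\qquad x\in\bar D.\tag{2}$$

For Hölder classes this is Taylor's theorem. For Sobolev classes, an averaged Taylor polynomial approximates $f$ uniformly on $D\cap B_\rho$ within $O(J(f)\rho^s)$, since these convex sets have bounded eccentricity [Brenner and Scott (2008), Section 4.3]. Telescoping over $\rho=h,2h,4h,\dots$ gives (2). In particular, $\mathscr F$ is uniformly bounded.

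Fisher information and variance are governed by

$$Q(\varphi)=\int\frac{(K\varphi)^2}{L}\,d\mu,\qquad V(\psi)=\int\psi^2L\,d\mu,$$

with $0/0=0$. Given a positive function $I(h)$ tending to $0$ with $h$, consider two conditions, each required for all small $h$.

**(U)** There is a filter $\psi$ with $V(\psi)\lesssim1/I(h)$ and $|\int\psi\,Kf\,d\mu-f(0)|\lesssim h^sJ(f)$ for all $f$.

**(L)** There is a function $\varphi$ with $\varphi(0)=1$, $\|\varphi\|_\infty\lesssim1$, $J(\varphi)\lesssim h^{-s}$ and $Q(\varphi)\lesssim I(h)$.

**LEMMA 1.** *Let $h_n\to0$ and $nh_n^{2s}I(h_n)\asymp1$. Then* (U) *implies $R(n)\lesssim h_n^{2s}$, and* (L) *implies $R(n)\gtrsim h_n^{2s}$.*

PROOF. On $\mathscr F$ we have $Kf\lesssim L$, so $n^{-1}\sum\psi(\ell_i)$ has variance $O(V(\psi)/n)$. This proves the first claim.

For the second, let $\bar\varphi$ be the mean of $\varphi$ over $D$. Then $|D|\bar\varphi^2\le Q(\varphi)\to0$. For a small constant $c$, both $f_0=1/|D|$ and $f_1=f_0+ch_n^s(\varphi-\bar\varphi)$ lie in $\mathscr F$, and their values at $0$ differ by order $h_n^s$. The chi-squared divergence of $Kf_1$ from $Kf_0$ is at most $|D|c^2h_n^{2s}Q(\varphi)\lesssim1/n$. The two-point bound completes the proof. □

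In white noise the factors $L$ are absent, and the shape of $D$ plays a smaller role.

**LEMMA 2.** (a) *In the model $dY=Kf\,d\mu+\varepsilon\,dW$, the minimax risk for $f(0)$ over $\{J(f)\le C\}$ has exact order $\varepsilon^{2r}$, for every $D$.*

(b) *Let $1<p\le\infty$ and $m>d/p$. Consider the problem for direct observations,*

$$\sup f(0)\quad\text{subject to}\quad\|f\|_{L_2(D)}\le\varepsilon,\quad N_{m,p}(f)\le C .$$

*As $\varepsilon\to0$, its value is asymptotic to that of the same problem on $D^*$. After renormalization to $\varepsilon=C=1$ and extension by zero, its solutions converge in $L_2$ to the unique solution on $D^*$.*

Optimal kernels are multiples of these solutions. Part (b), which is a simple compactness statement, therefore confirms the tangent cone conjecture in this sense.

## 3. An integral test

Our first theorem marks the exact reach of the prediction (1).

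**THEOREM 1.** *Let $D$ be a bounded convex domain and let $J$ be any of the seminorms above. Then $R(n)\asymp n^{-r}$ if*

$$\int_0^{\rho_0}\frac{\beta(\rho)^2}{\rho^2}\,d\rho<\infty\quad(d=2),\qquad\qquad\int_0^{\rho_0}\frac{\beta(\rho)}{\rho^2}\,d\rho<\infty\quad(d\ge3).\tag{3}$$

*If the relevant integral diverges, then $R(n)=o(n^{-r})$.*

The disk passes the test, while the three-dimensional ball fails it. In fact, for $d\ge3$ every $D$ fails at some point, for instance at a point of contact with a circumscribed sphere. The reason for the difference is redundancy. When $d\ge3$, the lines nearly parallel to one hyperplane already suffice for stable inversion, so a filter can concentrate on them.

Lemma 2 of Donoho and Low (1992) asserts that sampled and white noise risks have the same order for any bounded linear operator, provided the sampled densities are bounded above. Our $K$ shows that the lower bound in that assertion needs a further hypothesis. Their formulation requires only $Kf$ to be a density. Our upper bounds still hold then, because (2) and the injectivity of $K$ on polynomials bound $\sup_D|f|$. Their application to PET on the whole plane is unaffected.

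## 4. Smooth boundaries

Suppose now that $d\ge3$ and that, for some quadratic form $q$ and some $\alpha\in(0,1]$,

$$b(x')=q(x')+O(|x'|^{2+\alpha}).\tag{4}$$

The eigenvalues of $2q$ are the principal curvatures. Define the gain $G$ by Table 1.

TABLE 1. *The gain $G(\Lambda)$*

| Rank of $q$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| $0$ | $1$ | $1$ | $1$ |
| $1$ | $\Lambda^{1/2}$ | $\Lambda/\log\Lambda$ | $\Lambda$ |
| $\ge2$ | $\Lambda$ | $\Lambda$ | $\Lambda$ |

**THEOREM 2.** *Assume $d\ge3$ and* (4). *For every Hölder class,*

$$R(n)\asymp\big(n\,G(\log n)\big)^{-r}.$$

*The same holds for the Sobolev classes, except possibly when $q$ has rank $1$ and $d\in\{3,4\}$.*

All these points have the same tangent cone and the same white noise rate. The middle row reflects a competition along the $d-2$ flat directions. A perturbation can hide from the short chords by spreading out in those directions, but it then becomes more visible to the long chords. The best compromise solves a capacity problem in $R^{d-2}$, whose answer differs in dimensions $1$, $2$ and $\ge3$.

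## 5. The renormalized problem

Suppose that $q$ is positive definite. A homogeneous limit problem exists, but it retains the curvature. For a frequency $\xi=(\xi',\xi_d)$, put

$$\zeta=\xi'/|\xi'|,\qquad\bar q(\zeta)=\operatorname{tr}q-q(\zeta),\qquad A(\xi')=\bar q(\zeta)/|\xi'|,$$

and define

$$Q_*(g)=(2\pi)^{-d}\int A(\xi')\,|\widehat{g1_H}(\xi)|^2\,d\xi .$$

When $d=3$, this is the squared norm of planar Radon data in the planes parallel to $\partial H$, with each line weighted by the normal curvature in its direction. In the limit, $Q(g(\cdot/h))$ is replaced by $h^{d+1}\log(1/h)\,Q_*(g)$.

For the exact constant we use the Poisson model. The lines form a Poisson process of intensity $nKf\,d\mu$, and $f$ ranges over

$$0\le f\le M,\qquad N(f)^2:=\sum_{|\mathbf i|=m}\frac{m!}{\mathbf i!}\int_D(\partial^{\mathbf i}f)^2\le C^2 .$$

Here $m>d/2$, $s=m-d/2$ and $r=(2m-d)/(2m+1)$. Let $R_A(n)$ be the minimax risk among affine estimators $c+n^{-1}\sum\psi(\ell_i)$. Put

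$$\mathcal E(\lambda,A)=\inf_{v(0)=1}\int_0^\infty\Big(Av^2+\sum_{j=0}^m\binom mj\lambda^{2(m-j)}(v^{(j)})^2\Big)\,dz,$$

$$\Gamma=(2\pi)^{1-d}\int_0^\infty\frac{\lambda^{d-2}\,d\lambda}{\mathcal E(\lambda,1/\lambda)}\ \int_{S^{d-2}}\bar q(\zeta)^{-r}\,d\zeta,\tag{5}$$

where $d\zeta$ is surface measure. The first integral is finite because $\mathcal E(\lambda,1/\lambda)\gtrsim(1+\lambda)^{2m-1}$.

**THEOREM 3.** *Assume $d\ge3$ and* (4) *with $q$ positive definite. In this Poisson model,*

$$R_A(n)\sim\Gamma\,C^{2-2r}\left(\frac{(2m+1)M}{n\log n}\right)^{r}.$$

*The minimax risk among all estimators is at least $(4/5-o(1))R_A(n)$.*

The domain enters only through the last integral in (5). Its size and its shape away from $0$ have no first-order effect.

## 6. Planar domains

In the plane we need no assumption on the boundary beyond convexity.

**THEOREM 4.** *Let $d=2$, let $J$ be any of the seminorms of Section 2, and put*

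$$I(h)=h^3\Big(1+\int_h^{\rho_0}\frac{\beta(\rho)^2}{\rho^2}\,d\rho\Big).\tag{6}$$

*If $h_n\le\rho_0$ solves $nh_n^{2s}I(h_n)=1$, then $R(n)\asymp h_n^{2s}$.*

For an example, take the unit ball of $\ell_\gamma$ at a point where it meets a coordinate axis. Then $\beta(\rho)\asymp\rho^{\gamma-1}$, and

$$R(n)\asymp\begin{cases}n^{-s/(s+\gamma)},&1\le\gamma<3/2,\\ (n\log n)^{-2s/(2s+3)},&\gamma=3/2,\\ n^{-2s/(2s+3)},&\gamma>3/2.\end{cases}$$

At a corner, tomography attains the rate $n^{-s/(s+1)}$ of direct density estimation. Every exponent strictly between the tomographic and the direct one occurs for a strictly convex $C^1$ domain, whose tangent cone is a half-plane.

## 7. Proofs

Throughout, $h$ is small, $\Lambda=\log(1/h)$ and $\tau=|e_d|$.

### 7.1. Filters and chords

For a function $w$ of the direction $e$, let $\bar w(\xi)$ be its mean over the unit vectors orthogonal to $\xi$. The Fourier transform of $PF(e,\cdot)$ is the restriction of $\hat F$ to $e^\perp$. With $c_d=|S^{d-2}|/|S^{d-1}|$, Plancherel's theorem and polar coordinates give

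$$\int w\,PF_1\,PF_2\,d\mu=\int\hat F_1\overline{\hat F_2}\ \frac{2\pi c_d\,\bar w(\xi)}{|\xi|}\ \frac{d\xi}{(2\pi)^d}.\tag{7}$$

The filters in the next lemma belong to the family described by Defrise, Townsend and Clack (1989). Write $\|w\|_{\rm Lip}$ for the sum of the supremum of $w$ and its Lipschitz constant.

**LEMMA 3.** *Let $\kappa\in C_c^\infty(R^d)$ and $\kappa_h=h^{-d}\kappa(\cdot/h)$. Let $w\ge1$ be Lipschitz, with $w(e)L(e,y)\le2+\operatorname{diam}D$ whenever $|y|\le\delta$. There is a filter $\psi$ such that $\int\psi\,Kf\,d\mu=\int_D\kappa_hf$ for all bounded $f$, and*

$$h^{d+1}V(\psi)\le c\int\frac{|\xi|\,|\hat\kappa(\xi)|^2}{\bar w(\xi)}\,d\xi+c_\kappa\|w\|_{\rm Lip}^4\frac{h^2}{\delta^2}.\tag{8}$$

*Here $c$ depends only on $D$, and $c_\kappa$ only on $D$ and $\kappa$.*

PROOF. Put $\hat F(\xi)=|\xi|\hat\kappa(h\xi)/(2\pi c_d\bar w(\xi))$ and $\psi=w\,PF$, defining $PF$ through its Fourier transform on each $e^\perp$. By (7), $\psi$ has the stated mean, and $h^{d+1}\int\psi^2/w\,d\mu$ is a constant multiple of the integral in (8). This accounts for the lines with $|y|\le\delta$.

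Rotating the sphere of $\xi^\perp$ shows that $|\nabla\bar w|\lesssim\|w\|_{\rm Lip}/|\xi|$. As $\bar w\ge1$, the local Lipschitz constant of $\hat F$ is at most $c_\kappa\|w\|_{\rm Lip}(1+|h\xi|)^{-d}$. Plancherel's theorem on $e^\perp$ then gives $\int|y|^2\psi^2d\mu\le c_\kappa\|w\|_{\rm Lip}^4h^{1-d}$, after enlarging $c_\kappa$. Since $L\le\operatorname{diam}D$, this accounts for $|y|>\delta$. □

Unless stated otherwise, we take $\kappa\in C_c^\infty(D)$ with $\int\kappa\Pi=\Pi(0)$ for all polynomials of degree at most $k$. Then $\kappa_h$ is supported in $D$, and the bias is $O(h^sJ(f))$ by (2). The integral in (8) is $O(\int d\sigma/\bar w)$. For $w=1$ we get $\int\psi^2d\mu\lesssim h^{-d-1}$, so $R(n)\lesssim n^{-r}$ for every $D$.

To compute $\bar w$ when $d\ge3$, let $a=|\xi'|/|\xi|>0$ and $v=(-\xi_d\zeta/|\xi|,\,a)$. A uniform unit vector in $\xi^\perp$ can be written as

$$e=\theta\cos t+v\sin t,\qquad\text{so that}\qquad e_d=a\sin t,\quad|e'-\theta|\le|t|.\tag{9}$$

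Here $\theta$ is a uniform unit vector of $R^{d-1}$ orthogonal to $\zeta$. The angle $t$ is independent of $\theta$, with density $c_{d-1}\cos^{d-3}t$ on $(-\pi/2,\pi/2)$. The mean of $q(\theta)$ is $\bar q(\zeta)/(d-2)$, where $\bar q=\operatorname{tr}q-q$ for any rank.

Next let $\mathscr L_\rho$ be the set of lines that meet $D\cap B_h$ and have $L\le\rho$. Always $\mu(\mathscr L_\rho)\lesssim h^{d-1}$. Suppose that $h\le\rho\le\rho_0/2$, and that $x\in D\cap B_h$ lies on such a line, oriented so that $e_d\ge0$. Then $x+\rho e\notin D$, and therefore

$$x_d+\rho\tau\le b(x'+\rho e')\le2\rho\,\beta(2\rho).\tag{10}$$

Finally, $\min(h,L)^2/L\le h^2\int_h^\infty1\{L\le\rho\}\rho^{-2}d\rho$. Hence, if $\varphi$ is supported in $B_h$ and $|K\varphi|\le Z\min(h,L)$ for a function $Z$ of the line,

$$Q(\varphi)\le h^2\int_h^\infty\Big(\int_{\mathscr L_\rho}Z^2\,d\mu\Big)\frac{d\rho}{\rho^2}.\tag{11}$$

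### 7.2. Proof of Lemma 2

For (a), the filter with $w=1$ has risk $O(h^{2s}+\varepsilon^2h^{-d-1})$. A bump $\varphi$ of height $1$ and radius $h$ has $J(\varphi)\lesssim h^{-s}$ and $\int(K\varphi)^2d\mu\lesssim h^{d+1}$. It gives the matching two-point bound.

For (b), renormalization produces the problem with $\varepsilon=C=1$ on $D/h$, where $h\to0$. By restriction, its value is at least the value on $D^*$. Its solutions $g_h$ are bounded in $W^{m,p}(D/h_0)$ for each fixed $h_0$. By compact embedding, every sequence of them has a subsequence that converges uniformly on each $\bar D/h_0$. The limit $g$ is feasible on $D^*$ by lower semicontinuity. Thus the values converge and $g$ is extremal.

On $D^*$ the value is a positive multiple of a positive power of $\varepsilon$, so every extremal function has $L_2$ norm $1$. Strict convexity of that norm gives uniqueness. Since $\|g_h\|_2\le1=\|g\|_2$, the weak convergence in $L_2$ is strong. □

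### 7.3. Proof of Theorem 1

The planar case follows from Theorem 4, so let $d\ge3$.

*The convergent case.* Take a bump $\varphi=\varphi_1(\cdot/h)$ supported in $B_h$, with $\varphi(0)=1$. By (10), $\mu(\mathscr L_\rho)\lesssim h^{d-1}\beta(2\rho)$ for $h\le\rho\le\rho_0/2$. Then (11), with $Z$ constant, gives

$$Q(\varphi)\lesssim h^{d+1}\Big(1+\int_h^{\rho_0}\frac{\beta(\rho)}{\rho^2}\,d\rho\Big).\tag{12}$$

Under (3), condition (L) holds with $I(h)=h^{d+1}$, and Lemma 1 applies.

*The divergent case.* Let $L^+(e,y)\ge L(e,y)$ be the length of the intersection of the line with $\bar D$. It is upper semicontinuous. So $w_\infty(e)=1+1/L^+(e,0)$ is the increasing limit of Lipschitz functions $w_j\ge1$. By compactness, each $w_j$ satisfies the hypothesis of Lemma 3 for some $\delta_j>0$. Fixing $j$ and optimizing $h$ gives

$$\limsup_n n^rR(n)\lesssim\Big(\int d\sigma/\bar w_j\Big)^r,$$

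with a constant independent of $j$. It suffices to show that $\bar w_\infty=\infty$ almost everywhere.

Let $\lambda$ be the Lipschitz constant of $b$. In (9), suppose that $\rho<\rho_0$ and $0<t<b(\rho\theta)/((1+\lambda)\rho)$, which implies $t<1$. Then

$$0<\rho e_d\le\rho t<b(\rho\theta)-\lambda\rho t\le b(\rho e').$$

Thus $\rho e\notin\bar D$. Negative multiples of $e$ lie outside $\bar H$, so $L^+(e,0)<\rho$. Integrating the probability of this event against $\rho^{-2}d\rho$ gives

$$\bar w_\infty(\xi)\gtrsim E_\theta\int_0^{\rho_0}b(\rho\theta)\rho^{-3}\,d\rho.\tag{13}$$

Let $\mathcal Z$ be the set of $z\in R^{d-1}$ for which $(b(\rho z)+b(-\rho z))\rho^{-3}$ is integrable near $\rho=0$. It is a linear subspace, because $b$ is convex and nonnegative. It is a proper subspace. Indeed, $\rho\beta(\rho)$ is at most the largest value of $b$ at the points at distance $\sqrt d\,\rho$ along the coordinate axes, so $\mathcal Z=R^{d-1}$ would imply (3).

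Hence $\mathcal Z\cap\zeta^\perp$ is a proper subspace of $\zeta^\perp$ for all but at most two unit vectors $\zeta$. For every other $\zeta$, almost every $\theta$ lies outside $\mathcal Z$. Since the law of $\theta$ is symmetric, the right side of (13) is infinite. □

### 7.4. Proof of Theorem 2

We verify (U) and (L) with $I(h)=h^{d+1}G(\Lambda)$. We first compute the lengths of the short chords.

**LEMMA 4.** *Assume* (4). *Along a sequence of lines with $\tau>0$ and $q(e')>0$, put $\rho=\tau/q(e')$. If $\rho^\alpha/q(e')\to0$ and $|y|/(\rho\tau)\to0$, then $L/\rho\to1$.*

PROOF. Orient the lines so that $e_d>0$. For fixed $t$ and $x=y+t\rho e$, (4) and the Lipschitz property of $b$ give

$$\frac{x_d-b(x')}{\rho\tau}=t-t^2+o(1).$$

The set of $t$ for which $x\in D$ is an interval, so its endpoints tend to $0$ and $1$. □

*Proof of* (U). Let $\chi$ equal $1$ on $[2h^{1/10},h^{1/20}/2]$, vanish outside $[h^{1/10},h^{1/20}]$, and be linear in between. Put

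$$w(e)=1+\big(q(e')-1/\Lambda\big)_+\,\chi(\tau)/\tau,\qquad\delta=h^{1/2}.\tag{14}$$

When $w>1$ and $|y|\le\delta$, Lemma 4 applies uniformly and gives $L\le2\tau/q(e')$. So the hypothesis of Lemma 3 holds. Also $\|w\|_{\rm Lip}\lesssim h^{-1/5}$, so the last term of (8) is $O(h^{1/5})$.

Suppose that $a\ge h^{1/40}$, and in (9) keep only those $t$ for which $\chi(\tau)=1$. These satisfy $|t|\le h^{1/40}$, so $q(e')\ge q(\theta)-1/\Lambda$. The integral of $dt/\tau$ over them is at least a constant times $\Lambda$. Jensen's inequality gives

$$\bar w(\xi)\ge1+c\Lambda\Big(\frac{\bar q(\zeta)}{d-2}-\frac2\Lambda\Big)_+\gtrsim1+\Lambda\bar q(\zeta).\tag{15}$$

The remaining directions $\xi$ have measure $O(h^{1/20})$. Therefore

$$h^{d+1}V(\psi)\lesssim h^{1/20}+\int_{S^{d-2}}\frac{d\zeta}{1+\Lambda\bar q(\zeta)} .$$

In rank $0$, $\bar q=0$. In rank at least $2$, $\bar q$ is bounded below. In rank $1$, $\bar q$ is proportional to the squared sine of the angle between $\zeta$ and a fixed axis, and the integral has the order of $\int_0^1t^{d-3}(1+\Lambda t^2)^{-1}dt$. In each case it has order $1/G(\Lambda)$.

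*Proof of* (L). By (4), $\beta(\rho)\lesssim\rho$, and $\beta(\rho)\lesssim\rho^{1+\alpha}$ if $q=0$. So (12) settles all cases with $G=1$ or $G=\Lambda$, for both kinds of class.

There remains rank $1$ with $d\in\{3,4\}$ and a Hölder class. Write $x=(x_1,z,x_d)$ with $z\in R^{d-2}$, where $q$ is a multiple of $x_1^2$. Take

$$\varphi(x)=u_1(x_1/h)\,u_2(z/h)\,u_3(x_d/h).$$

Here $u_1,u_3\in C_c^\infty(-1,1)$ equal $1$ at $0$, and $\hat u_1$ vanishes to second order at $0$. To define $u_2$, let $\chi_0\in C_c^\infty(B_1)$ equal $1$ on $B_{1/2}$, and put

$$u_2(z)=\chi_0(z/\sqrt\Lambda)\quad(d=3),\qquad u_2(z)=\frac1j\sum_{i=1}^{j}\chi_0(2^{-i}z),\quad j=\lfloor\log_2\sqrt\Lambda\rfloor\quad(d=4).$$

Then $u_2(0)=1$, the support of $u_2$ lies in $|z|\le\sqrt\Lambda$, and each derivative is bounded uniformly in $h$. The gradients in the sum have disjoint supports, so in both dimensions

$$\|u_2\|_2^2+\Lambda\|\nabla u_2\|_2^2\lesssim G(\Lambda).\tag{16}$$

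Thus $J(\varphi)\lesssim h^{-s}$, and it remains to bound $Q(\varphi)$.

For $x\in\operatorname{supp}\varphi$ and $0\le\rho\le\rho_0/2$, (4) gives

$$b(x'+\rho e')\le C_0\big(h^2+\rho^2q(e')+\rho^{2+\alpha}\big).\tag{17}$$

Now let $w=q(e')/\tau+\tau^{-1/(1+\alpha)}$, so that $1\le w\lesssim1/\tau$. Take $\rho=c/w$ with a small constant $c$. The last two terms of (17) then total at most $\rho\tau/2$. So does the first, if $\tau\ge C_1h$ with a large constant $C_1\ge1$. Orienting $e$ upward, we conclude that $x+\rho e\in D$ whenever $x\in D\cap\operatorname{supp}\varphi$. Hence $1/L\lesssim w$ on the lines with $\tau\ge C_1h$ that contribute to $Q(\varphi)$.

On the lines with $\tau<C_1h$ use $(K\varphi)^2/L\le P(\varphi^2)$. They contribute $O(h\|\varphi\|_2^2)=O(h^{d+1}G(\Lambda))$. Set $w=0$ on these lines, and on the others write

$$K\varphi=P(\varphi1_H)-P(\varphi1_{H\setminus D}).$$

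By (17), $\varphi1_{H\setminus D}$ is supported in $0<x_d\le C_0h^2$, so its squared norm is $O(h^{d+1}G(\Lambda))$. A line crosses this slab in length $C_0h^2/\tau$, and $\int wh^2\tau^{-1}d\sigma\lesssim h$. By Cauchy–Schwarz, this term contributes $O(h^{d+2}G(\Lambda))$.

For the other term use (9). We have $q(e')\le2q(\theta)+O(t^2)$, and $|t|\ge h$ wherever $w\ne0$. Consequently

$$\bar w(\xi)\lesssim\big(1+\Lambda\bar q(\zeta)\big)/a.\tag{18}$$

Write $\xi'=(\xi_1,\xi_z)$, so that $\bar q(\zeta)\lesssim|\xi_z|^2/|\xi'|^2$. The bound on $\bar w/|\xi|$ given by (18) does not involve $\xi_d$. By (7) and Plancherel's theorem in that variable,

$$\int w\,P(\varphi1_H)^2\,d\mu\lesssim h^{d+1}\int|\hat u_1(\xi_1)|^2|\hat u_2(\xi_z)|^2\Big(\frac1{|\xi_1|}+\frac{\Lambda|\xi_z|^2}{|\xi_1|^3}\Big)d\xi'.$$

This is $O(h^{d+1}G(\Lambda))$, by (16) and the vanishing of $\hat u_1$ at $0$. □

### 7.5. Proof of Theorem 3

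For $g$ on $D/h$, put $Q_h(g)=Q(g(\cdot/h))/(h^{d+1}\Lambda)$. Let $N_h$ and $N_*$ be the seminorm $N$ taken over $D/h$ and over $H$. Define

$$\Gamma_h=\sup_g\frac{g(0)^2}{Q_h(g)+N_h(g)^2}.$$

*Step 1: the limit problem.* Let $g\in W^{m,2}(H)$, and let $\tilde g$ be its Fourier transform in $x'$. Then

$$Q_*(g)+N_*(g)^2\ge(2\pi)^{1-d}\int\mathcal E(|\xi'|,A(\xi'))\,|\tilde g(\xi',0)|^2\,d\xi'.$$

We have $\mathcal E(c\lambda,c^{2m}A)=c^{2m-1}\mathcal E(\lambda,A)$. Using this with $c^{2m+1}=\bar q(\zeta)$ shows that $(2\pi)^{1-d}\int d\xi'/\mathcal E(|\xi'|,A(\xi'))=\Gamma$. Fourier inversion and Cauchy–Schwarz now give

$$g(0)^2\le\Gamma\,\big(Q_*(g)+N_*(g)^2\big).\tag{19}$$

The constant is sharp over $C_c^\infty(R^d)$. To see this, take $\tilde g=v_{\xi'}(x_d)/\mathcal E$ on a large annulus, where $v_{\xi'}$ is the minimizer defining $\mathcal E$. Approximate this function by Schwartz functions with $\tilde g$ supported in the annulus, and then approximate those by compactly supported functions.

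*Step 2: the weight.* Fix $0<\eta<1/4$. Let $w=q(e')/\tau$ on the band $h^{1/2-\eta}\le\tau\le h^\eta$, and let $w=0$ elsewhere. By Lemma 4,

$$wL\to1\quad\text{uniformly on the band, for }|y|\le h^{1-\eta}.\tag{20}$$

Take $e_d$ as the variable in (9). On compact subsets of $\{\xi'\ne0\}$ this gives $\bar w(\xi)=\int_{\rm band}\Phi(\xi,e_d)\,de_d/|e_d|$, where $\Phi$ is smooth near $e_d=0$ and $\Phi(\xi,0)=c_{d-1}\bar q(\zeta)/((d-2)a)$. Moreover, $\int_{\rm band}de_d/|e_d|=(1-4\eta)\Lambda$ and $2\pi c_dc_{d-1}=d-2$. Hence

$$\frac{2\pi c_d\,\bar w(\xi)}{\Lambda|\xi|}\to(1-4\eta)A(\xi'),\tag{21}$$

with all derivatives, locally uniformly on $\{\xi'\neq0\}$. As in (18), the left side is $O(1/|\xi'|)$ everywhere.

*Step 3: $\limsup Q_h(g)\le Q_*(g)$ for $g\in C_c^\infty(R^d)$.* Let $f=g(\cdot/h)$ be supported in $B_{ch}$. By (10), with $ch$ in place of $h$, a line through $x\in D\cap B_{ch}$ has $\max(h,L)\gtrsim\tau+\sqrt{x_d}$. For each direction, therefore,

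$$\int_{e^\perp}\frac{(Kf)^2}L\,dy\lesssim h\int_{D\cap B_{ch}}\frac{dx}{\tau+\sqrt{x_d}}\lesssim\frac{h^{d+1}}{\max(\tau,\sqrt h)}.$$

The directions outside the band thus contribute $O(\eta+1/\Lambda)$ to $Q_h(g)$.

On the band, replace $1/L$ by $w$ using (20). There $|P(f1_{H\setminus D})|\lesssim h^2/\tau=o(h)$, so we may also replace $D$ by $H$. By (7), (21) and dominated convergence, the band contributes $(1-4\eta)Q_*(g)+o(1)$. Let $\eta\to0$.

*Step 4: $\limsup\Gamma_h\le\Gamma$.* Take any sequence $g_h$ with $Q_h(g_h)+N_h(g_h)^2\le1$. Apply Lemma 3 with the weight (14) and an arbitrary $\kappa\in C_c^\infty(R^d)$. Since $(\int\psi Kf\,d\mu)^2\le V(\psi)Q(f)$, (15) gives

$$\limsup_{h\to0}\Big(\int_{D/h}\kappa g_h\Big)^2\le c\int|\xi|\,|\hat\kappa|^2\,d\xi,\tag{22}$$

with $c$ independent of $\kappa$.

By (2), $g_h$ differs from a polynomial of degree at most $k$ by $O((1+|x|)^\nu)$. Applying (22) to finitely many $\kappa$ bounds the coefficients of that polynomial, so $|g_h|\lesssim(1+|x|)^\nu$. As in Section 7.2, a subsequence converges uniformly on each $\bar D/h_0$ to a function $g$, with $N_*(g)\le\liminf N_h(g_h)$.

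We check that $g\in W^{m,2}(H)$. Let $\kappa$ be the polynomial-reproducing kernel of Section 7.1, and put $g_1(x)=\int\kappa(z)g(x+z)\,dz$ for $x\in H$. Applying (22) to $\kappa*\phi$, for $\phi\in C_c^\infty(H)$, shows that $g_1\in L_2(H)$. Taylor's formula and Minkowski's inequality give $\|g-g_1\|_{L_2(H)}\lesssim N_*(g)$. So $g\in L_2(H)$, and hence $g\in W^{m,2}(H)$.

Now take a real $\phi$ with $\hat\phi\in C_c^\infty(\{\xi'\ne0\})$. Put $\psi=w\,P(\phi(\cdot/h))$, with the weight of Step 2, and $f=g_h(\cdot/h)$. We use

$$Q(f)\ge2\int\psi\,Kf\,d\mu-V(\psi).$$

In the first term, (7) pairs $g_h1_{D/h}$ with functions that converge in the Schwartz space by (21). The polynomial bound on $g_h$ lets us pass to the limit. In the second term, the lines with $|y|>h^{1-\eta}$ are negligible by the rapid decay of $\phi$, and (20) applies to the others. We obtain

$$\liminf Q_h(g_h)\ge(1-4\eta)\int A\,\Big(2\operatorname{Re}\big(\widehat{g1_H}\,\overline{\hat\phi}\big)-|\hat\phi|^2\Big)\frac{d\xi}{(2\pi)^d}.$$

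Letting $\eta\to0$ and maximizing over $\phi$ gives $\liminf Q_h(g_h)\ge Q_*(g)$. By (19), $\lim g_h(0)^2=g(0)^2\le\Gamma$.

*Step 5: the risks.* Choose $h\to0$ so that $nC^2h^{2m+1}\Lambda=M$. The asserted risk is then asymptotic to $\Gamma C^2h^{2s}$. By scaling,

$$f(0)^2\le\Gamma_hC^2h^{2s}\big(nQ(f)/M+N(f)^2/C^2\big)\qquad\text{for all }f\in W^{m,2}(D).$$

The Riesz representation theorem gives $\psi$, a linear functional $B$ and a number $B_0$ with

$$f(0)=\int\psi\,Kf\,d\mu+B(f),\qquad|B(f)|\le B_0N(f),\qquad\frac{MV(\psi)}n+C^2B_0^2\le\Gamma_hC^2h^{2s}.$$

The last sum bounds the risk of $n^{-1}\sum\psi(\ell_i)$. Step 4 now gives the upper bound.

For the lower bound, fix $g\in C_c^\infty(R^d)$ with $g(0)\ne0$. Put $f=Ch^sg(\cdot/h)/N_*(g)$ and $M_n=M-\|f\|_\infty$. For large $n$, the functions $M_n+tf$ with $|t|\le1$ belong to the class. The Fisher information at $t=0$ is $\mathcal I_n=nQ(f)/M_n$, and Step 3 gives $\limsup\mathcal I_n\le Q_*(g)/N_*(g)^2$.

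Suppose an affine estimator has a mean with slope $c_1$ in $t$. Averaged over $t=\pm1$, its squared bias is at least $(c_1-f(0))^2$, and its variance is at least $c_1^2/\mathcal I_n$ by Cauchy–Schwarz. Thus

$$R_A(n)\ge\frac{f(0)^2}{1+\mathcal I_n}\ge(1-o(1))\,C^2h^{2s}\frac{g(0)^2}{Q_*(g)+N_*(g)^2}.$$

By Step 1, the last ratio can be made arbitrarily close to $\Gamma$.

Finally, $|Kf/L|\le\|f\|_\infty\to0$ and $\mathcal I_n$ is bounded. Expanding the Poisson log likelihood shows that, along subsequences, these one-parameter experiments converge to a Gaussian shift with $|t|\le1$. For a bounded normal mean, the minimax risk is at least $4/5$ of the affine minimax risk [Donoho, Liu and MacGibbon (1990)]. The minimax risk of a limit experiment is an asymptotic lower bound for the sequence [Le Cam (1986)], which proves the last assertion. □

### 7.6. Proof of Theorem 4

We verify (L) and (U) for the function (6), which satisfies $h^3\le I(h)\lesssim h^2$.

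*Proof of* (L). Let $\varphi=\partial_1\Phi$, where $\Phi=h\Phi_1(\cdot/h)$, $\Phi_1\in C_c^\infty(B_1)$ and $\partial_1\Phi_1(0)=1$. Let $\mathscr A$ be the set of lines whose chord has an endpoint in $B_h$. Resolve $\partial_1$ into derivatives along and across the line. Off $\mathscr A$ the first part integrates to zero over the chord, and the second has a coefficient of size $\tau$. Hence

$$|K\varphi|\lesssim(1_{\mathscr A}+\tau)\min(h,L).$$

For $h\le\rho\le\rho_0/2$, (10) gives $\tau\le2\beta(2\rho)$ on $\mathscr L_\rho$. Also $\partial D\cap B_h\subset[-h,h]\times[0,h\beta(h)]$. In these directions the projection of that rectangle onto $e^\perp$ has length $O(h\beta(2\rho))$. So $\int_{\mathscr L_\rho}(1_{\mathscr A}+\tau)^2d\mu\lesssim h\beta(2\rho)^2$, and (11) gives $Q(\varphi)\lesssim I(h)$.

*Proof of* (U). We build one filter for each dyadic chord length, and then average. Each is an affine image of a filter in the following normal form. In the $(u,v)$ plane put

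$$\Omega=\{0<v<u\},\qquad\Delta=\{|2u-1|<v<u\}.$$

Consider the lines $v=tu-c$ with $(t,c)\in U=(0,1)\times(0,\infty)$. They meet the upper half-plane only in $\Omega$. For $\Psi$ on $U$, extended by zero, define the backprojection

$$\mathcal B\Psi(u,v)=\int_0^1\Psi(t,tu-v)\,dt.$$

**LEMMA 5.** *There is a constant $C_2$ with the following property. For every measurable $E$ with $\Delta\subset E\subset\Omega$, there is a $\Psi$ with $|\Psi|\le C_2$, vanishing for $c>C_2$, such that*

$$\int_\Omega|\mathcal B\Psi|(1+u)^\nu\le C_2,\qquad\int_E\Pi\,\mathcal B\Psi=\Pi(\tfrac12,0)$$

*for all polynomials $\Pi$ of degree at most $k$.*

PROOF. We adapt the moment argument used for support theorems; compare Strichartz (1982). Let $\Psi$ be smooth on $[0,1]\times R$, with its support in $c$ a compact subset of $(0,\infty)$. Put $\Theta(t,c)=\int_t^1\Psi(t',c)\,dt'$ and $S\Psi=\partial_c\Theta$, which is a function of the same kind. For $v>0$, the function $t\mapsto\Theta(t,tu-v)$ vanishes at $t=0$ and at $t=1$. Integrating its derivative gives $\mathcal B\Psi=u\,\mathcal B(S\Psi)$.

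For $\chi\in C_c^\infty(U)$, therefore, $\mathcal B(S^j\chi)=u^{-j}\mathcal B\chi$ on $\Omega$. There $\mathcal B\chi$ is bounded and vanishes for small $u$. So for $j>\nu+2$ these functions lie in $X=L_1(\Omega,(1+u)^\nu\,du\,dv)$.

Their span is dense in $X$. Indeed, suppose that $F=O((1+u)^\nu)$ annihilates them. By Fubini's theorem, for almost every $(t,c)\in U$,

$$\int_{c/t}^\infty F(u,tu-c)\,u^{-j}\,du=0\qquad\text{for all integers }j>\nu+2 .$$

The Weierstrass theorem in the bounded variable $1/u$ shows that $F$ vanishes almost everywhere on this half-line. These half-lines sweep out $\Omega$, so $F=0$.

Take a basis $(\Pi_i)$ of the polynomials, and bounded functions $g_i$ supported in $\Delta$ with $\int g_i\Pi_j=\delta_{ij}$. Approximate each $g_i$ in $X$ by an element $\mathcal B\Psi_i$ of the span. If the approximation is close enough, the matrix $(\int_E\Pi_j\,\mathcal B\Psi_i)$ is within $1/2$ of the identity in operator norm, simultaneously for all $E$. A combination of the fixed functions $\Psi_i$, with bounded coefficients, has the required properties. □

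Now fix $\rho\in[h,\rho_0]$ with $\beta=\beta(\rho)>0$. After a reflection we may suppose that $b(\rho)=\rho\beta$. Introduce coordinates by

$$x_1=h(2u-1),\qquad x_2=h\beta v.$$

The origin corresponds to $(1/2,0)$, and $\Omega$ becomes $\{0<x_2<\beta(x_1+h)/2\}$. Since $b(x_1)\le\beta|x_1|$ for $|x_1|\le h$, we have $\Delta\subset D$.

The convex set $E=D\cap\Omega$ misses the line $x_1=\rho$, because points of $D$ on that line have $x_2>\beta\rho$. So $E\subset\{-h<x_1<\rho\}$. Since $D\subset H$, every line indexed by $U$ meets $D$ only in $E$, and hence has $L\lesssim\rho$.

The line $(t,c)$ has slope $\beta t/2$ in the original coordinates. Under $\sigma$, the parameter $t$ therefore has a density $\omega(t)\asymp\beta$ on $(0,1)$. With $\Psi$ from Lemma 5, put $\psi=\Psi/(2h^2\beta\omega)$. As $dx=2h^2\beta\,du\,dv$,

$$\int\psi\,Kf\,d\mu=\int_Ef\,\mathcal B\Psi\,du\,dv=f(0)+O(h^sJ(f)),$$

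by Lemma 5 and (2), uniformly in $\rho$. Moreover, $|\psi|\lesssim(h\beta)^{-2}$, and its support has $\mu$-measure $O(h\beta^2)$.

Do this for each $\rho_j=2^jh\le\rho_0$, $j\ge0$, with $\beta_j=\beta(\rho_j)>0$. Call the resulting filter $\psi_j$, and put $I_j=h^3\beta_j^2/\rho_j$. For $i\le j$, integrating over the support of $\psi_i$ gives

$$\int|\psi_i\psi_j|\,L\,d\mu\lesssim\frac{h\beta_i^2\,\rho_i}{h^4\beta_i^2\beta_j^2}=\frac{2^{i-j}}{I_j}.$$

The average $\psi=\sum I_j\psi_j/\sum I_j$ thus has bias $O(h^sJ(f))$, and

$$V(\psi)\lesssim\Big(\sum I_j\Big)^{-2}\sum_{i\le j}2^{i-j}I_i\lesssim\Big(\sum I_j\Big)^{-1}.$$

Monotonicity of $\beta$ gives $I(h)\lesssim h^3+\sum I_j$. Use the average when $\sum I_j\ge h^3$, and otherwise use the filter of Lemma 3 with $w=1$. This proves (U). □
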